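\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{claim}{Claim}[theorem]

\newcommand{\N}{\mathbb{N}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Pref}{\mathsf{Pref}}
\newcommand{\ct}[1]{\mathsf{#1}}
\newcommand{\Loop}[1]{\mathbf{loop}\,\{#1\}}
\newcommand{\inc}{\mathrel{{+}{=}}}
\newcommand{\dec}{\mathrel{{-}{=}}}
\newcommand{\Scale}{\mathtt{Scale}}
\newcommand{\Log}{\mathtt{Log}}
\newcommand{\Fuel}{\mathtt{Fuel}}
\newcommand{\Burst}{\mathtt{Burst}}

\begin{document}

\title[A Quasi-Polynomial Gap for Traces]{A Quasi-Polynomial Gap for the
Traces of Affine Counter and Lossy Channel Systems}
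\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the traces of length at most $n$ in two families of deterministic
well-structured transition systems: affine counter systems and functional
lossy channel systems. We prove that this number is $\Theta(n^d)$ for a
computable integer $d$ if the system is \emph{trace bounded}, as studied by
Chambart, Finkel, and Schmitz (\emph{Theor.\ Comput.\ Sci.}, 2016), and is at
least $n^{c\log n}$ otherwise. The gap is tight. Above it, reset Petri nets
attain the rate $2^{\Theta(h(n))}$ for every $h$ between $\log^2n$ and $n$
that meets mild regularity and constructibility conditions, and no algorithm
tells two such rates apart. The gap is also a threshold for decidability.
Liveness is undecidable already with $n^{O(\log n)}$ traces. For labeled,
nondeterministic systems in the two families, trace boundedness is decidable
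if the ambiguity is promised to be $n^{o(\log n)}$, and undecidable if it is
promised to be $n^{O(\log n)}$.
\end{abstract}

\maketitle

\section{Introduction}

\subsubsection*{General Context}
A language is \emph{bounded} if it is contained in $w_1^*\cdots w_m^*$ for
some words $w_1,\dots,w_m$~\cite{GS64}. Such a language has polynomially many
words of length at most~$n$. In the classical language families the converse
holds in a strong form: an unbounded language has exponentially many. This is
so for regular languages, where the polynomial degree is moreover an
integer~\cite{SYZS92}, for context-free languages~\cite{BG02,Inc01}, and for
pushdown automata with reversal-bounded counters~\cite{BDG23}. The broadest
result of this kind that we know of is due to Anand, Schmitz, Sch\"utze, and
Zetzsche~\cite{ASSZ24}; it applies to all systems whose runs can be
amalgamated, Petri nets among them. The dichotomy fails for indexed languages,
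by an example of Grigorchuk and Mach\`{\i}~\cite{GM99}.

\subsubsection*{The Well Structured Case}
Chambart, Finkel, and Schmitz~\cite{CFS16} study the complete deterministic
well-structured transition systems (cd-WSTS) of Finkel and
Goubault-Larrecq~\cite{FG09,FG12}. Under an effectiveness assumption, they
decide whether the trace set of such a system is bounded, and show that trace
bounded systems have a computable cover and decidable $\omega$-regular
properties. This applies to affine counter systems, which include reset and
transfer Petri nets, and to functional lossy channel systems. Amalgamation is
not available for these models~\cite{ASSZ24}.

The witness for unboundedness in~\cite{CFS16} is an \emph{increasing fork}:
two loops that leave one state on different letters. In a finite automaton,
such a pair yields exponentially many words. In a cd-WSTS, however, one of the
two loops may contain \emph{accelerations}, which stand for ``as many
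iterations as the rest of the run will need.'' Each passage through that loop
may thus have to be much longer than the next one, and the fork no longer says
how many traces there are.

\subsubsection*{This Work}
We ask how few traces a trace unbounded system can have. To our knowledge the
question has not been raised before. For affine counter systems and functional
lossy channel systems, the answer is $n^{\Theta(\log n)}$.

In Section~\ref{sec:gap} we prove a gap theorem for all cd-WSTS whose
accelerations converge at linear speed. Such a system is either trace bounded,
with $\Theta(n^d)$ traces of length at most $n$ for an integer $d$, or it has
at least $n^{c\log n}$ of them. A hypothesis is necessary, since we exhibit a
trace unbounded cd-WSTS with polynomially many traces. In
Section~\ref{sec:classes} we check the hypothesis for the two concrete
families, where $d$ is computable, and we extend the gap to their coverability
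languages.

Section~\ref{sec:spectrum} looks above the gap. For every function $h$ between
$\log^2n$ and $n$ that is \emph{admissible}, a mild regularity and
constructibility condition, we build a reset Petri net with $2^{\Theta(h(n))}$
traces. This gives rates such as $n^{\Theta(\log n)}$, $2^{\Theta(n^\alpha)}$
for every rational $0<\alpha\le1$, and $2^{\Theta(n/\log^*n)}$. The same rates
arise in lossy channel systems with several channels.

Section~\ref{sec:undec} shows that decidability stops at the gap. No algorithm
separates two admissible rates; in particular, exponential growth is
undecidable. The results of~\cite{CFS16} on covers and liveness fail as soon
as $n^{O(\log n)}$ traces are allowed. Finally, \cite{CFS16} proves trace
boundedness decidable for deterministic systems and undecidable for
nondeterministic ones. For our two families we locate the frontier in between:
the problem is decidable under ambiguity $n^{o(\log n)}$, hence for
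unambiguous and polynomially ambiguous systems, and undecidable under
ambiguity $n^{O(\log n)}$.

\section{Background}\label{sec:back}

\subsection{A Running Example}\label{sub:example}
We write reset Petri nets as programs over counters that range in $\N$ and
start at~$0$. The statement $\Loop{I}$ runs $I$ any number of times, a
decrement blocks if it would make its counter negative, and $\ct x:=0$ is a
reset. Each elementary statement, and each of the two choices at the head of a
loop, is a transition with a letter of its own. We use three macros, in which
$\ct t$ is an auxiliary counter and $I$ is a fixed list of increments of
counters other than $\ct x$ and~$\ct t$:
\begin{align*}
\Scale(\ct x,p,q)&:\quad
  \Loop{\ct x\dec p;\ \ct t\inc q};\ \ct x:=0;\
  \Loop{\ct t\dec1;\ \ct x\inc1};\ \ct t:=0\\
\Log(\ct x,I)&:\quad
  \Loop{\Scale(\ct x,2,1);\ \ct x\dec1;\ \ct x\inc1;\ I}\\
\Fuel(I)&:\quad
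  \Loop{\ct x\inc1};\ \Log(\ct x,I)\;.
\end{align*}
The net $\Fuel(I)$ picks a number $m_0$, and then runs through values
$m_1,m_2,\dots$ of $\ct x$ with $1\le m_{i+1}\le m_i/2$, in $O(m_0+1)$ steps
altogether. Choosing each $m_i$, for $0\le i<k$, freely in the interval
$(4^{k-i}/2,\,4^{k-i}]$ gives $2^{k^2}$ traces of length $O(4^k)$. On the
other hand, a trace of length $n$ has only $O(\log n)$ rounds, with $n^{O(1)}$
options in each. The net therefore has $n^{\Theta(\log n)}$ traces of length
at most~$n$. This count is a close relative of the binary partition function,
whose asymptotics go back to Mahler~\cite{Mah40}.

\subsection{Definitions}

\subsubsection*{Languages}
Logarithms are in base~$2$. The \emph{growth} of $L\subseteq\Sigma^*$ is
$\gamma_L(n)=|L\cap\Sigma^{\le n}|$, and $\Pref(L)$ is the set of prefixes of
words in~$L$. Bounded languages have polynomial growth, include the finite
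languages, and are closed under finite unions, concatenation, morphisms, and
taking subsets and factors~\cite{GS64}.

\subsubsection*{Complete WSTS}
A \emph{cd-WSTS} $\Sys=\langle S,s_0,\Sigma,\to,\le\rangle$ has a set of
states $(S,\le)$ that is both a well quasi order (wqo) and a continuous
directed complete partial order. Each letter of the finite alphabet $\Sigma$
acts as a partial function on $S$ that is monotone, has a Scott-open domain,
and preserves directed least upper bounds~\cite{FG12}. We write $s\cdot w$ for
the state reached from $s$ by the word $w$, and $T(s)$ for the set of words
$w$ such that $s\cdot w$ is defined. By monotonicity, $s\le t$ implies
$T(s)\subseteq T(t)$. We put $\gamma_s=\gamma_{T(s)}$ and
$\gamma_\Sys=\gamma_{s_0}$, and call $\Sys$ \emph{trace bounded} if $T(s_0)$
is bounded.

A word $u\in\Sigma^+$ is \emph{increasing} at $s$ if $s\le s\cdot u$. The
states $s\cdot u^j$ then form a chain, whose least upper bound $s\cdot
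u^\omega$ is the \emph{acceleration} of $u$ at~$s$. The system is
\emph{$\infty$-effective} if its ordering is decidable and its transitions and
accelerations are computable.

\subsubsection*{Affine Counter Systems}
An \emph{affine counter system} (ACS) has states in $Q\times\N^k$ for a finite
set $Q$ of control states. Each letter names one transition $(q,g,A,b,q')$,
with $g\in\N^k$, $A\in\N^{k\times k}$, and $b\in\mathbb Z^k$. It leads from
$(q,x)$ to $(q',Ax+b)$, provided that $x\ge g$ and $Ax+b\ge0$. A \emph{reset
Petri net} is an ACS whose matrices are diagonal with entries in $\{0,1\}$.
The \emph{completion} of an ACS applies the same rules on
$Q\times(\N\cup\{\omega\})^k$, with $0\cdot\omega=0$.

\subsubsection*{Lossy Channel Systems}
A \emph{functional lossy channel system} (LCS) has finitely many control
states and finitely many channels, each holding a word over a finite set of
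messages, ordered by the subword relation. Each letter names one transition,
which performs a finite sequence of channel operations. Writing $m$ appends it
to the channel. Reading $m$ deletes the shortest prefix that ends with $m$,
and blocks if there is none. These systems have the same traces as lossy
channel systems under the usual semantics~\cite{FG09}.

In the completion, a channel holds a \emph{product}, that is, a concatenation
of atoms $(m+\varepsilon)$ and $W^*$, with $W$ a set of messages. Products are
ordered by language inclusion, and a word is identified with the product of
the atoms $(m+\varepsilon)$ for its letters. Writing $m$ appends
$(m+\varepsilon)$. Reading $m$ looks for the first atom containing $m$,
deletes the atoms before it, and deletes that atom too unless it is a star.

\medskip
For both models, the completion is an $\infty$-effective cd-WSTS with the same
traces, and each of its states is the least upper bound of a directed set of
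ordinary states; see \cite{ACBJ04,FG09,FG12} and \cite[Section~2.3]{CFS16}.
Note that a reset Petri net has the same traces as an LCS with one unary
channel per counter, in which a reset writes a fresh message and then reads
it.

\subsection{Working Hypothesis}
By continuity, a word that can be fired from $s\cdot u^\omega$ can be fired
from $s\cdot u^j$ for some~$j$. Our hypothesis bounds this~$j$.

\begin{definition}
A cd-WSTS has \emph{linear accelerations} if, for every state $s$ and every
word $u$ increasing at $s$, there is an integer $C\ge1$ such that
\[
T(s\cdot u^\omega)\cap\Sigma^{\le n}\subseteq T(s\cdot u^{Cn})
\qquad\text{for all }n\ge1.
\]
\end{definition}
\noindent The constant may depend on $s$ and $u$, and need not be computable.

\section{The Gap}\label{sec:gap}

\begin{theorem}\label{th:gap}
Let $\Sys$ be a cd-WSTS with linear accelerations. Then one of the following
holds.
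\begin{enumerate}
\item $\Sys$ is trace bounded, and $\gamma_\Sys(n)=\Theta(n^d)$ for some
  $d\in\N$.
\item $\Sys$ is trace unbounded, and $\gamma_\Sys(n)\ge n^{c\log n}$ for some
  $c>0$ and all large~$n$.
\end{enumerate}
If $\Sys$ is $\infty$-effective, one can decide which case holds, and compute
$d$ in the first case.
\end{theorem}

The proof follows a loop, accelerates it, leaves it, and starts again. This is
how an increasing fork is found in \cite[Section~3.2]{CFS16}. We arrange all
the ways of doing so in a tree, and show that each edge of the tree multiplies
the number of traces by about~$n$.

\subsection{Lassos and Exits}
A \emph{lasso} at $s$ is a pair $(v,u)\in\Sigma^*\times\Sigma^+$ such that $u$
is increasing at $s\cdot v$. Let $R(s)$ be the set of words in $T(s)$ that
have no prefix $vu$ with $(v,u)$ a lasso. This set is prefix closed. It has no
infinite branch because $\le$ is a wqo, so it is finite by K\H{o}nig's Lemma.
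Each of the finitely many prefix-minimal words of $T(s)\setminus R(s)$ is of
the form $vu$ for a lasso $(v,u)$. We fix one such lasso for each, and call
these lassos \emph{basic}. Note that $T(s)$ is finite if and only if $s$ has
no basic lasso.

An \emph{exit} of $u\in\Sigma^+$ is a word $e=xa$, with $a\in\Sigma$, such
that $x$ is a proper prefix of $u$ and $xa$ is not a prefix of~$u$. Every word
can be written either as $u^jx$ with $x$ a proper prefix of $u$, or as $u^jez$
with $e$ an exit of~$u$. In both cases $u^j$ is the largest power of $u$ that
is a prefix of the word, so the word determines~$j$.

\begin{definition}
The \emph{children} of $s$ are the states $s\cdot vu^\omega e$, where $(v,u)$
is a basic lasso at $s$ and $e$ is an exit of $u$ that can be fired from
$s\cdot vu^\omega$.
\end{definition}

\begin{lemma}\label{lem:up}
For every state $s$ there is a constant $K$ such that, for all $n\ge1$,
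\[
\gamma_s(n)\le Kn\Bigl(1+\sum_{t\text{ child of }s}\gamma_t(n)\Bigr).
\]
If $T(t)$ is bounded for every child $t$ of $s$, then $T(s)$ is bounded.
\end{lemma}
\begin{proof}
If $vu^jez\in T(s)$ for a lasso $(v,u)$, then $ez\in T(s\cdot vu^j)\subseteq
T(s\cdot vu^\omega)$. Hence
\[
T(s)\subseteq R(s)\cup\bigcup_{(v,u)\text{ basic}}
vu^*\Bigl(\Pref(\{u\})\cup\bigcup_e e\,T(s\cdot vu^\omega e)\Bigr),
\]
where $e$ ranges over the exits of $u$ that can be fired from $s\cdot
vu^\omega$. All the unions are finite, and both statements follow.
\end{proof}

\begin{lemma}\label{lem:low}
Assume linear accelerations, and let $t$ be a child of~$s$. There is an
integer $K\ge2$ such that $\gamma_s(Kn)\ge n\,\gamma_t(n)$ for all $n\ge1$.
\end{lemma}
\begin{proof}
Let $t=s\cdot vu^\omega e$, let $C$ be the constant for $u$ at $s\cdot v$, and
put $C'=C(|u|+1)$. For $z\in T(t)\cap\Sigma^{\le n}$, the word $ez$ is in
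$T(s\cdot vu^\omega)$ and has length at most $(|u|+1)n$. It is therefore in
$T(s\cdot vu^j)$ for every $j\ge C'n$. Thus the words
\[
vu^jez\qquad\text{with }C'n\le j<(C'+1)n
\text{ and }z\in T(t)\cap\Sigma^{\le n}
\]
belong to $T(s)$ and have length $O(n)$. Each of them determines $j$, and
hence $z$, so there are $n\,\gamma_t(n)$ of them.
\end{proof}

\subsection{The Exit Tree}
The \emph{exit tree} of $s$ is empty if $T(s)$ is finite. Otherwise it has a
root labeled by $s$, to which the nonempty exit trees of the children of $s$
are attached. The tree is finitely branching. When it is finite, we let $d(s)$
be the largest number of nodes on a branch, with $d(s)=0$ for the empty tree.

\begin{proof}[Proof of Theorem~\ref{th:gap}]
We first show, by induction on $d(s)$, that if the exit tree of $s$ is finite,
then $T(s)$ is bounded and $\gamma_s(n)=\Theta(n^{d(s)})$. If $d(s)=0$, then
$T(s)$ is finite and contains~$\varepsilon$. Otherwise, every child $t$ has
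$d(t)<d(s)$, and Lemma~\ref{lem:up} gives boundedness and the upper bound. If
$d(s)=1$, the lower bound holds because $T(s)$ is infinite and prefix closed.
If $d(s)>1$, it follows from Lemma~\ref{lem:low} applied to a child $t$ with
$d(t)=d(s)-1$.

Suppose now that the exit tree of $s_0$ is infinite. It then has an infinite
branch, with labels $t_0=s_0,t_1,t_2,\dots$, and $t_i\le t_j$ for some $i<j$.
Applying Lemma~\ref{lem:low} to each edge between $t_i$ and $t_j$ gives an
integer $K\ge2$ with
\[
\gamma_{t_i}(Kn)\ge n\,\gamma_{t_j}(n)\ge n\,\gamma_{t_i}(n)
\qquad\text{for all }n\ge1.
\]
By induction, $\gamma_{t_i}(K^m)\ge K^{m(m-1)/2}$ for all~$m$. Applying the
lemma to the edges between $t_0$ and $t_i$ gives an integer $K'$ with
$\gamma_{s_0}(K'n)\ge\gamma_{t_i}(n)$. Taking $m=\lfloor\log_K(n/K')\rfloor$,
we obtain $\log\gamma_{s_0}(n)=\Omega(\log^2n)$. As this growth is not
polynomial, $T(s_0)$ is unbounded.

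If $\Sys$ is $\infty$-effective, basic lassos and children are computable. We
build the exit tree of $s_0$ until it is complete or some branch contains
$t_i\le t_j$ with $i<j$. One of the two happens, by K\H{o}nig's Lemma and the
wqo. In the first event we are in case~(1) with $d=d(s_0)$. In the second, the
previous paragraph applies and we are in case~(2).
\end{proof}

\subsection{Slow Accelerations}
Theorem~\ref{th:gap} does not follow from the axioms of cd-WSTS alone.

\begin{proposition}\label{prop:sqrt}
There is a trace unbounded $\infty$-effective cd-WSTS with polynomial growth.
\end{proposition}
\begin{proof}
Take the states $(\N\cup\{\omega\})^2$, the initial state $(\omega,0)$, and
the transitions
\[
(x,y)\cdot a=(x-1,y+1)\ \text{ if }x\ge1,\qquad
(x,y)\cdot b=(\lfloor\sqrt y\rfloor,0)\ \text{ if }y\ge2,
\]
where $\sqrt\omega=\omega$. This is a cd-WSTS. An increasing word in $a^+$
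accelerates to $(\omega,\omega)$. If $u$ contains $b$, then the value of $y$
after $u$ is a constant, and the value of $x$ after $u$ depends only on the
value of $y$ before; hence $s\cdot u^\omega=s\cdot u^2$. The system is thus
$\infty$-effective.

Its traces are the words $a^{n_0}ba^{n_1}b\cdots ba^{n_r}$ with $n_i\ge2$ and
$n_{i+1}\le\sqrt{n_i}$ for all $i<r$. In a trace of length at most $n$, with
$n\ge2$, we have $n_i\le n^{2^{-i}}$ and so $r\le1+\log\log n$. For each $r$
there are at most $\prod_{i\le r}2n^{2^{-i}}\le2^{r+1}n^2$ such traces, which
gives $O(n^2\log n)$ in total. However, a single trace can have arbitrarily
many maximal blocks of $a$'s of distinct lengths. This is impossible within
$w_1^*\cdots w_m^*$, where each power of a $w_i$ contributes boundedly many
block lengths.
\end{proof}

\section{The Concrete Classes}\label{sec:classes}

\begin{theorem}\label{th:classes}
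The completions of affine counter systems and of functional lossy channel
systems have linear accelerations. All the conclusions of
Theorem~\ref{th:gap} therefore hold for these systems.
\end{theorem}

\subsection{Affine Counter Systems}
Let $u$ be increasing at $s$, and let $x_j$ and $x_\omega$ be the vectors of
$s\cdot u^j$ and $s\cdot u^\omega$. For $m\in\N$, write $x\succeq_m y$ if
$x[i]\ge\min(y[i],m)$ for every coordinate~$i$. The first claim uses the
difference vectors of \cite[Section~5.3]{CFS16}.

\begin{claim}\label{cl:speed}
There are $j_0\ge0$ and $p\ge1$ such that $x_{j_0+pm}\succeq_m x_\omega$ for
all~$m$.
\end{claim}
\begin{proof}
The word $u$ acts as $x\mapsto Ax+b$ for a matrix $A$ over~$\N$. Since the
sequence $(x_j)$ is nondecreasing, the set $J$ of its finite coordinates is
eventually constant. The rows of $A$ indexed by $J$ then vanish outside the
columns indexed by~$J$. From that point on, the differences
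$\delta_j=x_{j+1}-x_j$, restricted to $J$, lie in $\N^J$ and satisfy
$\delta_{j+1}=A_J\delta_j$, where $A_J$ is the $J\times J$ submatrix of~$A$.
All entries being nonnegative, the support of $\delta_{j+1}$ depends only on
the support of $\delta_j$. The supports are therefore periodic from some $j_0$
on, with some period~$p$. After $j_0$, each coordinate either equals its limit
or increases at least once in every $p$ iterations.
\end{proof}

Let $B\ge1$ bound the absolute values of the entries of all the vectors $g$
and $b$ in the system.

\begin{claim}\label{cl:loss}
Let $x\succeq_{m+B}y$. If a transition $(q,g,A,b,q')$ can be fired from
$(q,y)$, then it can be fired from $(q,x)$, and $Ax+b\succeq_m Ay+b$.
\end{claim}
\begin{proof}
We have $x[i]\ge\min(y[i],B)\ge g[i]$ for all~$i$. Consider a row $i$ of~$A$.
If $x[l]\ge y[l]$ whenever $A[i,l]>0$, then $(Ax+b)[i]\ge(Ay+b)[i]\ge0$.
Otherwise $x[l]\ge m+B$ for some $l$ with $A[i,l]>0$, and $(Ax+b)[i]\ge m$.
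\end{proof}

By Claim~\ref{cl:loss} and induction on $n$, if $x\succeq_{Bn}y$, then every
word of length at most $n$ that can be fired from $(q,y)$ can be fired from
$(q,x)$. By Claim~\ref{cl:speed}, we can take $C=j_0+pB$.

\subsection{Lossy Channel Systems}
A word can be fired if and only if it follows the control graph and its
operations on each channel can be performed. Accelerations act on each channel
separately, and a letter performs boundedly many operations. It thus suffices
to consider one channel, and a possibly empty sequence $u$ of operations that
is increasing at a product~$\pi$. Put $\pi_j=\pi\cdot u^j$, and let
$\pi_\omega$ be the limit. Let $w$ be the word written by $u$, and $W$ its set
of messages. The case analysis below is close to that of Abdulla et
al.~\cite{ACBJ04}; we need in addition the speed of convergence.

\begin{claim}\label{cl:lcsspeed}
Either $(\pi_j)$ is eventually constant, or there are a product $\pi'$ and an
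integer $C$ such that $\pi_\omega=\pi'W^*$ and $\pi_{Cn}\supseteq\pi'w^n$ for
all $n\ge1$.
\end{claim}
\begin{proof}
As a sequence of atoms, $\pi_j$ is $\pi w^j$ with its first $p_j$ atoms
deleted, where $(p_j)$ is nondecreasing. If $p_j$ is constant for $j\ge j_0$,
then $\pi_j=\pi_{j_0}w^{j-j_0}$, and we take $\pi'=\pi_{j_0}$ and $C=j_0+1$.

Otherwise $w\neq\varepsilon$, and for large $j$ the product $\pi_j$ is a word,
namely a suffix of~$w^j$. All the reads succeed, and each of them advances to
the next occurrence of its message in $www\cdots$. For large $j$, the number
$p_{j+1}-p_j$ thus depends only on $p_j$ modulo~$|w|$. It follows that
$|\pi_{j+1}|-|\pi_j|=|w|-(p_{j+1}-p_j)$ is ultimately periodic. It is also
nonnegative for large $j$, because $\pi_j$ is then a subword of $\pi_{j+1}$.
If it is eventually zero, then $(\pi_j)$ is eventually constant. If not, then
$|\pi_j|$ grows linearly, so $\pi_{Cn}$ ends with $w^n$ for a suitable $C$,
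and $\pi_\omega=W^*$. We take $\pi'$ empty.
\end{proof}

\begin{claim}\label{cl:lcsloss}
For all products $\pi'$ and $\pi''$, a sequence of at most $n$ operations that
can be performed from $\pi'W^*\pi''$ can be performed from $\pi'w^n\pi''$.
\end{claim}
\begin{proof}
We use induction on $n$ and monotonicity, and consider the first operation. A
write extends $\pi''$ in the same way on both sides. A read of a message that
occurs in $\pi'$ shortens $\pi'$ in the same way on both sides. A read of
another message of $W$ leads to $W^*\pi''$ on one side, and to a product
containing $w^{n-1}\pi''$ on the other. Any other read leads to the same
product on both sides.
\end{proof}

The two claims give linear accelerations, which completes the proof of
Theorem~\ref{th:classes}.

\subsection{Final States}
Given an upward closed set $F$ of ordinary states, specified by a finite
basis, the \emph{coverability language} of $\Sys$ is $L=\{w\mid s_0\cdot w\in
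F\}$.

\begin{corollary}\label{cor:cover}
Let $L$ be a nonempty coverability language of an ACS or an LCS. Either $L$ is
bounded and $\gamma_L(n)=\Theta(n^d)$ for some $d\in\N$, or $\gamma_L(n)\ge
n^{c\log n}$ for some $c>0$ and all large~$n$. One can decide which case
holds, and compute~$d$.
\end{corollary}
\begin{proof}
The backward coverability algorithm~\cite{ACJT00,FS01} computes an integer
$\ell$ such that every ordinary state that can reach $F$ can do so within
$\ell$ steps. Hence
\[
\gamma_L(n)\le\gamma_{\Pref(L)}(n)\le(\ell+1)\,\gamma_L(n+\ell).
\]
As $L$ is bounded if and only if $\Pref(L)$ is, it suffices to apply
Theorem~\ref{th:gap} to a system with trace set $\Pref(L)$.

For each basis element of $F$, add a new letter that can be fired exactly from
the states above it, using a guard or a sequence of reads. Let $\Sys'$ be the
completion of the resulting ACS or LCS. Let $Z$ be the finite set of words
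made of at most $\ell$ old letters followed by a new one, and let $U$ be the
set of states of $\Sys'$ from which some word of $Z$ can be fired. This set is
open and decidable. Any state that can reach $U$ by old letters belongs
to~$U$. For ordinary states this is the choice of $\ell$, and it extends to
their directed limits because domains are open.

Now keep only the old letters, and only the steps that end in~$U$. We obtain
an $\infty$-effective cd-WSTS with trace set $\Pref(L)$. In this system, a
nonempty word $z$ can be fired from $s$ if and only if $zy$ can be fired from
$s$ in $\Sys'$ for some $y\in Z$. Since $|zy|\le(\ell+2)|z|$, it inherits
linear accelerations from~$\Sys'$.
\end{proof}

\section{Growth Rates Above the Gap}\label{sec:spectrum}

A deterministic Minsky machine~\cite{Min67} \emph{computes
$\varphi\colon\N\to\N$ with space factor $D$} if, started with $k$ in its
first counter and $0$ in the others, it halts with $\varphi(k)$ in its first
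counter, and if for $k\ge1$ the sum of its counters never exceeds~$Dk$.

\begin{definition}
A nondecreasing function $h$ from the positive integers to $[1,\infty)$ is
\emph{admissible} if
\begin{enumerate}
\item $h(n)=\Omega(\log^2n)$, $h(n)=O(n)$, and $h(2n)=O(h(n))$, and
\item $h(2^k)=\Theta(2^{\varphi(k)})$ for some $\varphi$ computed by a Minsky
  machine with some space factor.
\end{enumerate}
\end{definition}

The functions computable in this way include $\lfloor\alpha k\rfloor$ for
rational $\alpha\ge0$, $\lfloor\log k\rfloor$, $\lfloor\sqrt k\rfloor$, and
$\log^*k$. They are closed under sums, truncated differences, and composition.
Up to constant factors, the admissible functions thus include all the
$n^\alpha\log^\beta n$ with rational exponents that lie between $\log^2n$ and
$n$, as well as $\log^2n\cdot\log^*n$, $2^{\sqrt{\log n}}$, and $n/\log^*n$.

\begin{theorem}\label{th:spectrum}
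For every admissible $h$ there is a reset Petri net $\Net$ with
$\log\gamma_\Net(n)=\Theta(h(n))$.
\end{theorem}

\subsection{Overview}
We use the running example to obtain $k\le\log n$ tokens, compute
$\varphi(k)$, and then offer $2^{\varphi(k)}$ binary choices. The computation
of $\varphi$ uses a classical device: zero tests are replaced by resets, and
the counters draw on a finite budget, so that every wrong guess destroys a
token~\cite{DFS98,Mayr03,Sch10}.

Two difficulties arise because we count \emph{all} the runs. First, the faulty
runs must be few. A budget of $O(\log n)$ tokens leaves only $n^{O(\log n)}$
of them, which is just what we can afford. Second, a faulty run might return
too large a value, and the net cannot detect this. We therefore repeat the
computation some number $r$ of times, and keep the minimum of all the results
and of $2\log r$. Either one of the computations is correct, or $r$ is at most
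the budget, in which case the number of binary choices is at most
$r^2=O(\log^2n)$.

\subsection{Weak Arithmetic}
Besides the macros of Section~\ref{sub:example}, we use the following one,
where $\ct w$ is a fresh counter, and $c$ and $d$ are two distinct transitions
that both decrement~$\ct w$:
\[
\Burst(\ct y,\ct z):\quad
\ct w\inc1;\ \Loop{\ct y\dec1;\ \ct z\dec1;\ \Scale(\ct w,1,2)};\
\Loop{c\text{ or }d}\;.
\]
Runs need not be complete, and we identify them with their traces.

\begin{lemma}\label{lem:macros}
Let $n\ge2$ and $k\ge0$.
\begin{enumerate}
\item From $\ct x=m\le n$, the macro $\Log(\ct x,I)$ executes $I$ at most
  $\log\max(1,m)$ times, and has $2^{O(\log^2n)}$ runs. From $\ct x=2^k$, it
  can execute $I$ exactly $k$ times in $O(2^k)$ steps.
\item $\Fuel(I)$ has $2^{O(\log^2n)}$ runs of length at most $n$, each of
  which executes $I$ at most $\log n$ times. It can execute $I$ exactly $k$
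  times in $O(2^k)$ steps.
\item From $\min(\ct y,\ct z)=m$, the macro $\Burst(\ct y,\ct z)$ has at least
  $2^{2^m}$ runs, and all its runs have length $O(2^m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(p,q)$ be $(2,1)$ or $(1,2)$. From $\ct x=m$ and $\ct t=0$, the macro
$\Scale(\ct x,p,q)$ takes $O(m+1)$ steps and ends with $\ct t=0$ and $\ct x\le
qm/p$. Equality is possible if $p$ divides~$m$.

After $j\ge1$ complete rounds of $\Log$ we thus have $1\le\ct x\le m/2^j$. A
run is determined by its length, its number of rounds, and two iteration
counts per round. These are $O(\log n)$ numbers, all of size $O(n)$. Halving
$2^k$ exactly, $k$ times over, takes $O(2^k)$ steps. This proves~(1), and (2)
follows. In $\Burst$ there are at most $m$ doublings, and $\ct w\le2^j$ after
$j$ of them, with equality possible. This proves~(3).
\end{proof}

\subsection{Counting Faults}
A \emph{token program} is a deterministic program whose instructions have the
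form
\[
q:\ \textbf{if }\ct u>0\textbf{ then }\ct u\dec1;\ \ct v\inc1;\
\textbf{goto }q'\textbf{ else goto }q'',
\]
and which has a final location and a blocking location. Its \emph{relaxation}
is the reset Petri net with two transitions for each such instruction. The
first moves a token from $\ct u$ to $\ct v$ and goes to~$q'$. The second
resets $\ct u$ and goes to~$q''$. Firing the second one when $\ct u>0$ is a
\emph{fault}. The runs without faults are exactly the runs of the token
program.

\begin{lemma}\label{lem:faults}
Let $P$ be the relaxation of a token program, and $a$ a transition that does
not touch its counters. If these counters initially hold at most $E$ tokens in
total, then every run of $\Loop{P;\,a}$ has at most $E$ faults, and there are
at most $2(n+1)^{E+1}$ runs of length at most~$n$.
\end{lemma}
\begin{proof}
Faults decrease the total number of tokens, and the other steps preserve it.
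At each instruction there is one faultless step and at most one fault. A run
is thus determined by its length, the positions of its faults, and whether its
last step leaves the loop.
\end{proof}

A Minsky machine becomes a token program once we add a counter $\ct{free}$:
increments take their token from $\ct{free}$, blocking if there is none, and
decrements return their token to $\ct{free}$.

\subsection{The Construction}\label{sub:constr}
Let $M$ compute $\varphi$ with space factor $D$, on counters $\ct
c_1,\dots,\ct c_l$. Let $P$ be the relaxation of the following token program.
\begin{enumerate}
\item Empty $\ct{in}'$ into $\ct{in}$, empty $\ct{out}$ into $\ct{out}'$, and
  empty every $\ct c_j$ into $\ct{free}$.
\item While $\ct{in}>0$, move a token from $\ct{in}$ to $\ct{in}'$ and one
  from $\ct{free}$ to $\ct c_1$, blocking if $\ct{free}$ is empty.
\item Run $M$ until it halts.
\item Move alternately a token from $\ct c_1$ to $\ct{free}$ and a token from
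  $\ct{out}'$ to $\ct{out}$, until one of these moves is impossible. Then
  empty $\ct{out}'$ into a counter $\ct{bin}$.
\end{enumerate}
Write $X=\ct{in}+\ct{in}'$, $Y=\ct{out}+\ct{out}'$, and
$Z=\ct{free}+\sum_j\ct c_j$. We need three properties of~$P$.
\begin{itemize}
\item[(P1)] No step increases $X$ or $Y$, whether or not it is a fault.
\item[(P2)] From any valuation, a complete faultless execution ends with
  $\ct{out}'=0$ and with $\ct{out}$ equal to the initial value of
  $\min(Y,\varphi(X))$.
\item[(P3)] If $X\ge1$ and $Z\ge DX$, the faultless execution is complete and
  preserves $X$ and~$Z$. Its length is polynomial in the total number of
  tokens.
\end{itemize}
These can be read off the program. For the length in~(P3), note that a halting
deterministic run does not repeat a configuration.

The net $\Net(M,D)$ runs four phases in sequence:
\[
\Fuel(\ct{in}\inc1;\ \ct{out}\inc1;\ \ct{free}\inc D);\quad
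\Loop{P;\ \ct r\inc1};
\]
\[
\Log(\ct r,\ \ct y\inc2);\quad
\Burst(\ct y,\ct{out})\;.
\]

\begin{proof}[Proof of Theorem~\ref{th:spectrum}]
Let $\varphi$, $M$, and $D$ witness that $h$ is admissible, and let
$\Net=\Net(M,D)$.

\emph{Upper bound.} Consider the traces of length at most $n$, with $n\ge2$.
By Lemma~\ref{lem:macros}, the first phase has $2^{O(\log^2n)}$ runs. It ends
with $X=Y=k$ and $Z=Dk$ for some $k\le\log n$. Put $E=(D+2)k$. By
Lemma~\ref{lem:faults}, the second phase has $2^{O(\log^2n)}$ runs. It ends
with $\ct r=r\le n$, where $r$ is the number of complete executions of~$P$.
The third phase then has $2^{O(\log^2n)}$ runs, and ends with $2^{\ct
y}\le\max(1,r)^2$.

Let $m=\min(\ct y,\ct{out})$ at the start of the last phase. Suppose that one
of the $r$ executions of $P$ was faultless. By (P1) and~(P2),
$m\le\varphi(k')$ for some $k'\le k$, and so $2^m=O(h(2^{k'}))=O(h(n))$.
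Suppose instead that each of them had a fault. Then $r\le E$, and
\[
2^m\le\max(1,E)^2=O(\log^2n)=O(h(n)).
\]
In both cases the runs of the last phase have length $O(h(n))$, so there are
$2^{O(h(n))}$ of them. Multiplying over the four phases gives
$\log\gamma_\Net(n)=O(\log^2n+h(n))=O(h(n))$.

\emph{Lower bound.} Let $k\ge1$ and $j=\lceil\varphi(k)/2\rceil$. As
$h(n)=O(n)$, we have $\varphi(k)\le k+O(1)$ and $2^j=O(2^{k/2})$. The first
phase can reach $X=Y=k$ and $Z=Dk$ in $O(2^k)$ steps. In the second phase we
perform $2^j$ faultless executions of~$P$. By (P2) and~(P3), this takes
$2^jk^{O(1)}=o(2^k)$ steps and leaves $\ct{out}=\min(k,\varphi(k))$. The third
phase can reach $\ct y=2j\ge\varphi(k)$ in $O(2^j)=o(2^k)$ steps. The last
phase then starts with $m=\min(k,\varphi(k))$, and has at least $2^{2^m}$
runs, all of length $O(2^k)$. Hence, for all large~$k$,
\begin{equation}\label{eq:low}
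\log\gamma_\Net(K2^k)\ge2^{\min(k,\varphi(k))}.
\end{equation}
The integer $K$ can be chosen independently of $M$ and $D$, since only the
first and last phases contribute to it. The right-hand side of~\eqref{eq:low}
is $\Omega(h(2^k))$. For $K2^k\le n<K2^{k+1}$, the condition $h(2n)=O(h(n))$
gives $h(n)=O(h(2^k))$. Therefore $\log\gamma_\Net(n)=\Omega(h(n))$.
\end{proof}

\section{Undecidable Cases}\label{sec:undec}

The negative results of this section are stated for reset Petri nets. They
carry over to ACS, and to LCS with several channels.

\subsection{Growth Rates}
Below the gap, the order of growth is computable. Above it, we have an
analogue of Rice's Theorem.

\begin{theorem}\label{th:rice}
Let $h_0$ and $h_1$ be admissible. No decidable set of reset Petri nets
contains all the nets $\Net$ with $\log\gamma_\Net=\Theta(h_1)$ and none with
$\log\gamma_\Net=\Theta(h_0)$.
\end{theorem}
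\begin{proof}
For $i=0,1$, let $\varphi_i$, $M_i$, and $D_i$ witness that $h_i$ is
admissible. Let $H$ be a Minsky machine, started with empty counters. We build
a machine $M$ that, on input $k$, saves $k$, simulates $H$ for at most $k$
steps, and clears its work counters. It then runs $M_1$ on $k$ if $H$ has
halted, and $M_0$ on $k$ otherwise. This machine has space factor
$D=\max(D_0,D_1,3)$.

If $H$ does not halt, then $M$ computes $\varphi_0$. If $H$ halts, then $M$
computes a function that agrees with $\varphi_1$ on all large arguments. By
the proof of Theorem~\ref{th:spectrum}, the logarithm of the growth of
$\Net(M,D)$ is $\Theta(h_0)$ in the first case and $\Theta(h_1)$ in the
second. As $\Net(M,D)$ is computable from $H$, a set as in the statement would
decide the halting problem.
\end{proof}

Call $\limsup_n\frac1n\log\gamma_\Net(n)$ the \emph{entropy} of~$\Net$.

\begin{corollary}
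It is undecidable whether a reset Petri net has exponential growth. Moreover,
there is a constant $\eta>0$ such that no algorithm separates the nets of
entropy $0$ from those of entropy at least~$\eta$.
\end{corollary}
\begin{proof}
In the previous proof, take $h_0$ of order $\log^2n$, and $h_1(n)=n$ with
$\varphi_1(k)=k$. If $H$ does not halt, the entropy is~$0$. If it halts, the
entropy is at least $1/K$ by~\eqref{eq:low}.
\end{proof}

\subsection{Liveness and Covers}
The \emph{cover} of a system is the downward closure of its set of reachable
states. An ACS or LCS with $n^{o(\log n)}$ traces is trace bounded by
Theorem~\ref{th:classes}. Its cover is therefore computable, and the
$\omega$-regular properties of its infinite traces are decidable
\cite[Section~6]{CFS16}. Both problems are known to be unsolvable for reset
Petri nets in general~\cite{DFS98,Mayr03}. We show that they become so at the
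lowest growth rate that the gap leaves open.

\begin{proposition}\label{prop:live}
Even for reset Petri nets promised to have growth $n^{O(\log n)}$,
\begin{enumerate}
\item it is undecidable whether some infinite trace contains a given letter
  infinitely often, and
\item no algorithm computes the cover as a finite set of states of the
  completion.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) We adapt the recurrence argument of~\cite{AJ96,Mayr03}. Given a Minsky
machine $H$, let $P$ be the relaxation of the token program that empties the
counters of $H$ into $\ct{free}$ and then runs $H$ until it halts. Consider
the net
\[
\Fuel(\ct{free}\inc1);\quad\Loop{P;\ a},
\]
where the transition $a$ has no effect on the counters. Its growth is
$n^{O(\log n)}$ by Lemmas~\ref{lem:macros} and~\ref{lem:faults}. If $H$ halts,
then with enough fuel $a$ can be fired infinitely often. Conversely, a run
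with infinitely many $a$'s has finitely many faults. It thus contains a
complete faultless execution of $P$, and $H$ halts.

(2) It is undecidable whether a reset Petri net $\Net$ has finitely many
reachable states~\cite{DFS98}. Let $\Net'$ run $\Fuel(\ct{free}\inc1)$ on
fresh counters and then behave as $\Net$, except that every step also
decrements $\ct{free}$. A trace of length at most $n$ has at most $\log n$
steps of $\Net$, so $\Net'$ has growth $n^{O(\log n)}$. Every finite run of
$\Net$ can be reproduced with enough fuel. The counters of $\Net$ are
therefore bounded in $\Net$ if and only if they are bounded in $\Net'$, and
this could be read off the cover of~$\Net'$.
\end{proof}

\subsection{Nondeterministic Systems}
A \emph{labeled} ACS or LCS comes with a map $\sigma\colon\Sigma\to\Delta$,
which may give the same label to several transitions. If $L\subseteq\Sigma^*$
is the trace set or a coverability language of the underlying system, the
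labeled language is $\sigma(L)$, and its \emph{ambiguity} is
\[
\mathrm{amb}(n)=\max_{w\in\Delta^{\le n}}|L\cap\sigma^{-1}(w)|.
\]
Boundedness of $\sigma(L)$ is decidable for labeled Petri nets~\cite{CHZ18},
but not for labeled reset Petri nets \cite[Section~4.2]{CFS16}.

\begin{theorem}\label{th:amb}
Boundedness of $\sigma(L)$ is decidable for labeled ACS and LCS promised to
have ambiguity $n^{o(\log n)}$. It is undecidable for the trace sets of
labeled reset Petri nets promised to have ambiguity $n^{O(\log n)}$.
\end{theorem}
\begin{proof}
Emptiness of $L$ is decidable, so assume that $L$ is nonempty. If $L$ is
bounded, so is $\sigma(L)$. Conversely, if $\sigma(L)$ is bounded and the
ambiguity is $n^{o(\log n)}$, then
\[
\gamma_L(n)\le\mathrm{amb}(n)\cdot\gamma_{\sigma(L)}(n)=n^{o(\log n)},
\]
and $L$ is bounded by Corollary~\ref{cor:cover}. The same corollary decides
whether $L$ is bounded.

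For the second statement, we combine the gadget of \cite[Section~4.2]{CFS16}
with the net $\Net'$ from the proof of Proposition~\ref{prop:live}(2). Allow
$\Net'$ to switch, at any point of its simulation of $\Net$, to a new control
state. In that state there are two looping transitions for each counter $\ct
p$ of $\Net$, labeled $c$ and $d$, which both decrement $\ct p$ and
$\ct{free}$. All other transitions are labeled~$a$. The underlying net still
has growth $n^{O(\log n)}$, and this bounds the ambiguity.

If the reachable states of $\Net$ hold at most $B$ tokens, the labeled traces
lie in the bounded language $a^*\{c,d\}^{\le B}$. If $\Net$ has infinitely
many reachable states, every word of $\{c,d\}^*$ is a factor of a labeled
trace, and the labeled trace set is unbounded.
\end{proof}

\section{Trace Boundedness is a Threshold}

\begin{table}[ht]
\caption{Effectiveness for ACS and for LCS with several channels, under a
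promise on the number of runs of length at most~$n$. The first two positive
entries combine Theorem~\ref{th:classes} with~\cite{CFS16}.}
\label{tab:sum}
\centering
\begin{tabular}{lcc}
\toprule
 & $n^{o(\log n)}$ runs & $n^{O(\log n)}$ runs\\
\midrule
Computing the cover & Yes & No\\
$\omega$-regular properties & Yes & No\\
Trace boundedness after labeling & Yes & No\\
\bottomrule
\end{tabular}
\end{table}

Trace boundedness was introduced for WSTS as a convenient sufficient condition
for forward analysis. For affine counter systems and lossy channel systems, it
turns out to coincide with polynomial growth, and no bound on the number of
runs that admits further systems preserves the positive results of
Table~\ref{tab:sum}.

We leave two questions open. Theorem~\ref{th:spectrum} uses one channel per
counter, and we do not know which rates occur with a single channel. We also
do not know whether richer well-structured models, such as nets with data or
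priority channel systems, have a gap, or whether they can behave like the
system of Proposition~\ref{prop:sqrt}.

\end{document}
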